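\documentclass[12pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large On spiral-like optimal controls for a linearized\\[2pt]
inverted spherical pendulum: a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the minimization of $\int_0^\infty|x|^2dt$ for the planar system
$\ddot x=Kx+u$ with control in the unit disc. The linearized inverted spherical
pendulum is a special case. For non-degenerate diagonal $K$, Manita and Ronzhina
showed that there are optimal solutions which reach the origin in a finite time
$T$ after infinitely many rotations. We give an elementary proof of their
theorem, in which the optimal control is the fixed point of a contraction. The
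proof applies to every real $2\times2$ matrix $K$ and every $T>0$ with
$4\|K\|T^2<1$. The relative deviation of the resulting solutions from
logarithmic spirals is at most $4\|K\|(T-t)^2$.
\end{abstract}

\section{Introduction}

{\let\thefootnote\relax\footnotetext{Key words: inverted spherical pendulum,
singular extremal, Fuller problem, logarithmic spiral, contraction mapping.

Mathematics Subject Classification: 34H05, 49K15, 49N10.}}

Balancing an inverted pendulum by moving its support is a standard test problem
in control theory. For a spherical pendulum the support moves in a plane, and
a bound on the magnitude of the force confines the control to a disc. This
paper concerns the linearized model, with the integral of the squared deviation
from the vertical as the cost.

In this problem the upright position is a singular solution: the Hamiltonian of
Pontryagin's maximum principle does not depend on the control there. Optimal
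trajectories may enter such a solution in a complicated way. With a scalar
control, as in the Fuller problem, the switching times accumulate \cite{ZB}.
The same chattering occurs for the linearized spherical pendulum with special
initial data \cite{MR17}. A control with values in a disc can also rotate with
unbounded angular velocity. For the homogeneous system $\ddot x=u$, explicit
solutions of this kind, which are logarithmic spirals, were found by Zelikin
and Borisov \cite{ZB} and by Chukanov and Milyutin \cite{CM}.

Manita and Ronzhina \cite[Theorem~1]{MR19} proved that the spirals persist for
$\ddot x=Kx+u$ when $K$ is diagonal and non-degenerate; see also \cite{MR22}.
They blow up the origin of the eight-dimensional Hamiltonian system, which
produces a cycle. They then find the Floquet exponents of the cycle from a
$9\times9$ matrix, apply the invariant manifold theorem, and recover the
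asymptotics in the original time. Spiral extremals were later obtained for wider
classes of systems, including nonlinear ones
\cite{RML21,RM23,RM24a,RM24b,RM25}. As far as we know, the existing proofs of
persistence all go through a resolution of the singularity.

In the present paper we prove the theorem of \cite{MR19} directly. We reverse
time and write the maximum condition as a fixed-point equation for the control
alone. In the norm $\sup|h(\tau)|/\tau^2$, where $\tau$ is the time left to
reach the origin, the resulting map is a contraction. This is seen by taking
absolute values under an integral, and it comes down to the inequality
\[
2\cdot126<3\cdot4\cdot5\cdot6 .
\]
No blow-up, variational equation, eigenvalues or invariant manifolds are
needed. We use Banach's contraction principle and the fact that the
nearest-point projection onto a disc is $1$-Lipschitz. The argument also removes
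the assumptions on $K$, and it gives an explicit range of hitting times and an
explicit remainder. We do not treat the nonlinear systems mentioned above.

The individual devices are classical. Iterating the passage from a control to
the adjoint variable and back is the idea of the method of Krylov and
Chernous'ko \cite{KC}. Weighted norms in Picard iteration are associated with
Bielecki \cite{Bi}, and division by a power of time is familiar from Nagumo's
uniqueness criterion \cite{Na}. Optimality is checked by the usual convexity
argument, cf.\ \cite{Ma}. The model spiral is that of \cite{ZB,CM}, and we
verify it below.

\section{Problem Formulation}

We recall the mechanical model of \cite{MR17,MR19}, which serves only as
motivation. A weightless rod of length $l$ carries a mass $m$ and is hinged to a
base of mass $M$. A horizontal force $u\in\mathbb R^2$ of magnitude at most one
acts on the base. Let $x\in\mathbb R^2$ consist of the angles between the rod and
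the two vertical coordinate planes. The linearized equation of motion is
\[
\ddot x=kx-\frac{u}{Ml},\qquad k=\frac{(M+m)g}{Ml},
\]
where $g$ is the gravitational acceleration. Taking $-Mlx$ as the new unknown
changes the cost $\int_0^\infty|x|^2dt$ by a constant factor and gives
$\ddot x=Kx+u$ with $K=kE$, where $E$ is the identity matrix.

\section{Optimal control problem. Main result}

\emph{Problem 1.}
\[
\int_0^\infty|x(t)|^2\,dt\to\inf,
\]
\[
\dot x=y,\quad \dot y=Kx+u,\quad |u(t)|\le1,\qquad x(0)=x^0,\quad y(0)=y^0 .
\]
The vectors $x,y,u$ lie in the Euclidean plane, with scalar product
$\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Controls are measurable and are
identified if they agree almost everywhere. From now on $K$ is any real
$2\times2$ matrix, and $\kappa=\|K\|$ is its operator norm. We identify
$\mathbb R^2$ with $\mathbb C$, so that $K$ is a real-linear map of $\mathbb C$,
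and write $\tau^{\lambda}=e^{\lambda\log\tau}$ for $\tau>0$.

\begin{theorem}\label{main}
Let $T>0$ and $4\kappa T^2<1$. For each $\alpha=\pm\sqrt5$ and each
$k_u\in\mathbb C$ with $|k_u|=1$ there is an initial state for which Problem~1
has a unique optimal solution, equal to zero for $t\ge T$ and given for
$0\le t<T$ by
\begin{align*}
x^*(t)&=k_x\,(T-t)^2\,e^{i\alpha\log(T-t)}\,\bigl(1+g_x(T-t)\bigr),\\
y^*(t)&=k_y\,(T-t)\,e^{i\alpha\log(T-t)}\,\bigl(1+g_y(T-t)\bigr),\\
u^*(t)&=k_u\,e^{i\alpha\log(T-t)}\,\bigl(1+g_u(T-t)\bigr),\qquad |u^*(t)|=1,
\end{align*}
where
\[
k_x=\frac{k_u}{(1+i\alpha)(2+i\alpha)},\qquad k_y=-\frac{k_u}{1+i\alpha},\qquad
|g_{x,y,u}(\tau)|\le4\kappa\tau^2 .
\]
This family of solutions has the following properties.
\begin{itemize}
\item[\rm(a)] The trajectory first reaches the origin at time $T$, and each of
$x^*,y^*,u^*$ makes infinitely many rotations on $[0,T)$.
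\item[\rm(b)] Every rotation or reflection $R\in O(2)$ takes the leading terms
of a member of the family to those of a member of the family. If $RK=KR$, as is
always the case for the pendulum, then $R$ takes the first solution exactly to
the second. If $RK\ne KR$, then $(Rx^*,Ry^*,Ru^*)$ does not satisfy the
equations of motion.
\end{itemize}
\end{theorem}

This contains Theorem~1 of \cite{MR19}, where $K$ is non-degenerate and
diagonal, the solutions are constructed in an unspecified small neighbourhood of
the origin, and the remainders are $o(\tau^\sigma)$ for some $\sigma>0$.
Part~(b) makes precise the ``possible rotations and reflections'' of that
theorem. Every rotated or reflected spiral occurs as a leading term, and a
rotated or reflected solution is optimal whenever it is admissible.

\subsection{Optimal solutions and singular control}

The Hamiltonian of Problem~1 is
$-\frac12|x|^2+\langle\phi,y\rangle+\langle\psi,Kx+u\rangle$. After eliminating
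$y=\dot x$ and $\phi=-\dot\psi$, the equations of the maximum principle on an
arc with $\psi\ne0$ read
\begin{equation}\label{pmp}
\ddot x=Kx+u,\qquad \ddot\psi=K^{\top}\psi-x,\qquad u=\psi/|\psi| .
\end{equation}
The arc joins the singular solution $x=\psi=0$ at time $T$ if
\begin{equation}\label{junction}
x(T)=\dot x(T)=\psi(T)=\dot\psi(T)=0 .
\end{equation}
We only need to know that these conditions are sufficient for optimality.

\begin{lemma}\label{suff}
Let $x,\psi\in C^1[0,T]\cap C^2[0,T)$ satisfy \eqref{junction}, and suppose that
$\psi\neq0$ and \eqref{pmp} holds on $[0,T)$. Then $(x,\dot x,u)$, extended by
zero to $t\ge T$, is the unique optimal solution of Problem~1 with initial state
$(x(0),\dot x(0))$.
\end{lemma}

\begin{proof}
The extension is admissible by \eqref{junction}. Let $x+h$ be any admissible
trajectory with the same initial state, and let $w$ be its control. Then
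$h(0)=\dot h(0)=0$ and $\ddot h=Kh+w-u$. Almost everywhere on $[0,T]$,
\[
\frac{d}{dt}\bigl(\langle\psi,\dot h\rangle-\langle\dot\psi,h\rangle\bigr)
=\langle\psi,w-u\rangle+\langle x,h\rangle\le\langle x,h\rangle ,
\]
because $\langle\psi,w\rangle\le|\psi|=\langle\psi,u\rangle$. The function in
parentheses is Lipschitz and vanishes at $0$ and at $T$. Hence
$\int_0^T\langle x,h\rangle\,dt\ge0$. Since $x=0$ for $t\ge T$, it follows that
\[
\int_0^\infty|x+h|^2dt\ \ge\ \int_0^\infty|x|^2dt+\int_0^\infty|h|^2dt .
\]
This gives both optimality and uniqueness.
\end{proof}

\subsection{Model problem}

Put $\tau=T-t$ and write $X(\tau)=x(t)$, $\Psi(\tau)=\psi(t)$, $v(\tau)=u(t)$.
Conditions \eqref{pmp}--\eqref{junction} split into the linear Cauchy problem
\begin{equation}\label{cauchy}
\begin{gathered}
X''=KX+v,\qquad \Psi''=K^{\top}\Psi-X,\\
X(0)=X'(0)=\Psi(0)=\Psi'(0)=0,
\end{gathered}
\end{equation}
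and the requirement
\begin{equation}\label{max}
\Psi\ne0,\qquad v=\Psi/|\Psi|\qquad\text{on }(0,T].
\end{equation}
For a bounded continuous $f\colon(0,T]\to\mathbb C$ let
\[
(Jf)(\tau)=\int_0^\tau(\tau-s)f(s)\,ds .
\]
This is the second primitive of $f$ with zero initial data. In particular,
\begin{equation}\label{power}
J\tau^\lambda=\frac{\tau^{\lambda+2}}{(\lambda+1)(\lambda+2)},
\qquad\operatorname{Re}\lambda\ge0 .
\end{equation}

The model problem is the case $K=0$, in which $X=Jv$ and $\Psi=-J^2v$. Take
\[
v_0(\tau)=k_u\tau^{i\alpha},\qquad |k_u|=1,\quad\alpha=\pm\sqrt5 .
\]
We have $(1+i\alpha)(4+i\alpha)=5i\alpha-1$ and
$(2+i\alpha)(3+i\alpha)=5i\alpha+1$. The product of these two numbers is $-126$,
so \eqref{power} gives
\begin{equation}\label{model}
-J^2v_0=\frac{\tau^4}{126}\,v_0 .
\end{equation}
Thus $v_0$ satisfies \eqref{max} when $K=0$. This is the spiral of
\cite{ZB,CM}. For general $K$ it needs only a correction of order $\tau^2$.

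\begin{theorem}\label{extremal}
If $4\kappa T^2<1$, there is a continuous $v\colon(0,T]\to\mathbb C$ with
$|v(\tau)-v_0(\tau)|\le3\kappa\tau^2$ for which the solution of \eqref{cauchy}
satisfies \eqref{max}.
\end{theorem}

\subsection{Estimates for the linear system}

For bounded continuous $v$, let $\Psi$ be determined by \eqref{cauchy}. Define a
real-linear operator $A$ and a weighted norm by
\[
(Av)(\tau)=\frac{252}{\tau^4}\,\Psi(\tau),\qquad
\|h\|_*=\sup_{0<\tau\le T}\frac{|h(\tau)|}{\tau^2}.
\]
The constant $252$ is chosen with the case $K=0$ in mind. There $Av_0=2v_0$ lies
outside the unit disc, while the norm of $A$ is only
$252/(3\cdot4\cdot5\cdot6)=7/10$. The matrix $K$ changes this very little.

\begin{lemma}\label{est}
If $\kappa T^2\le1$, then for every continuous $h$ with $\|h\|_*<\infty$
\[
\|Ah\|_*\le\tfrac34\|h\|_*,\qquad\text{and}\qquad
\|Av_0-2v_0\|_*\le\tfrac34\kappa .
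\]
\end{lemma}

\begin{proof}
The kernel of $J$ is nonnegative, so \eqref{power} implies
\begin{equation}\label{iter}
|J^nf(\tau)|\le\frac{\tau^{2n}}{(2n)!}\,\sup|f|,\qquad
|J^nh(\tau)|\le\frac{2\tau^{2n+2}}{(2n+2)!}\,\|h\|_* .
\end{equation}
Problem \eqref{cauchy} is equivalent to $X=J(KX+v)$, $\Psi=J(K^\top\Psi-X)$, and
$J$ commutes with constant matrices. The solution is therefore given by the
uniformly convergent series
\begin{equation}\label{series}
X=\sum_{n\ge0}K^nJ^{n+1}v,\qquad \Psi=-\sum_{n\ge0}K_nJ^{n+2}v,
\end{equation}
where $K_n=\sum_{j=0}^n(K^\top)^jK^{n-j}$. Note that $K_0=E$ and
$\|K_n\|\le(n+1)\kappa^n$. Put
\[
q=252\sum_{n\ge0}\frac{2(n+1)}{(2n+6)!}\le\frac7{10}\cdot\frac{28}{27}<\frac34 ;
\]
the bound holds because each term is at most $1/28$ of the preceding one.
By \eqref{iter}, \eqref{series} and $\kappa\tau^2\le1$,
\[
|Ah(\tau)|\le252\sum_{n\ge0}\frac{2(n+1)\kappa^n\tau^{2n+2}}{(2n+6)!}\,\|h\|_*
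\le q\tau^2\|h\|_* .
\]
In the series for $Av_0$ the term with $n=0$ equals $2v_0$, by \eqref{model}.
Since $|v_0|=1$,
\begin{align*}
|Av_0(\tau)-2v_0(\tau)|&\le252\sum_{n\ge1}\frac{(n+1)\kappa^n\tau^{2n}}{(2n+4)!}\\
&\le252\,\kappa\tau^2\sum_{n\ge0}\frac{n+2}{(2n+6)!}\le q\kappa\tau^2 .\qedhere
\end{align*}
\end{proof}

\subsection{The control as a fixed point}

\begin{proof}[Proof of Theorem~\ref{extremal}]
Let $V$ be the set of continuous $v\colon(0,T]\to\mathbb C$ with
$\|v-v_0\|_*<\infty$. It is complete in the metric $\|v-w\|_*$, since
$v\mapsto(v-v_0)/\tau^2$ is an isometry onto the space of bounded continuous
functions. Let $P(z)=z/\max\{1,|z|\}$ be the nearest-point projection onto the
closed unit disc, and set
\[
(Fv)(\tau)=P\bigl(Av(\tau)\bigr).
\]
The map $P$ is $1$-Lipschitz and $P(2v_0)=v_0$. For $v,w\in V$, Lemma~\ref{est}
therefore gives $\|Fv-Fw\|_*\le\frac34\|v-w\|_*$ and
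\begin{equation}\label{self}
\|Fv-v_0\|_*\le\|Av-2v_0\|_*\le\tfrac34\bigl(\|v-v_0\|_*+\kappa\bigr).
\end{equation}
So $F$ is a contraction of $V$ into itself and has a unique fixed point $v$.
For this $v$, \eqref{self} yields first $\|v-v_0\|_*\le3\kappa$ and then
$\|Av-2v_0\|_*\le3\kappa$. Consequently
\[
|Av(\tau)|\ge2-3\kappa T^2>1\qquad\text{for }0<\tau\le T .
\]
Hence $\Psi\ne0$ and $v=P(Av)=Av/|Av|=\Psi/|\Psi|$.
\end{proof}

\subsection{Proof of the main result}

Let $v$ be the fixed point just found, and let $X,\Psi$ solve \eqref{cauchy}.
By Lemma~\ref{suff}, the functions
\[
x^*(t)=X(T-t),\qquad y^*(t)=-X'(T-t),\qquad u^*(t)=v(T-t),
\]
extended by zero to $t\ge T$, form the unique optimal solution with initial
state $(X(T),-X'(T))$.

Theorem~\ref{extremal} gives $|v|=1$ and $|g_u|\le3\kappa\tau^2$. By
\eqref{iter} and \eqref{series},
$|X|\le\tau^2\sum_{n\ge0}1/(2n+2)!\le\tau^2$, and so
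\[
|X''-v_0|\le|KX|+|v-v_0|\le4\kappa\tau^2 .
\]
Integrating from $0$ once and then again, we obtain
\[
\Bigl|X'-\frac{\tau v_0}{1+i\alpha}\Bigr|\le\frac43\kappa\tau^3,\qquad
\Bigl|X-\frac{\tau^2v_0}{(1+i\alpha)(2+i\alpha)}\Bigr|\le\frac13\kappa\tau^4 .
\]
As $|1+i\alpha|=\sqrt6$ and $|2+i\alpha|=3$, these are the required formulas for
$y^*$ and $x^*$, with $|g_y|\le\frac43\sqrt6\,\kappa\tau^2$ and
$|g_x|\le\sqrt6\,\kappa\tau^2$. All three remainders are at most $4\kappa\tau^2$.

(a) Each remainder $g$ is continuous and satisfies $|g|\le4\kappa T^2<1$, so
$1+g$ stays in the open right half-plane. Thus $x^*,y^*,u^*$ do not vanish on
$[0,T)$. Their continuous arguments differ by bounded functions from
$\alpha\log(T-t)$, whose absolute value tends to infinity as $t\to T-0$.

(b) An element $R\in O(2)$ has the form $z\mapsto\zeta z$ or
$z\mapsto\zeta\bar z$ with $|\zeta|=1$. It takes the leading terms with
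parameters $(k_u,\alpha)$ to those with parameters $(\zeta k_u,\alpha)$ or
$(\zeta\bar k_u,-\alpha)$, respectively. If $R$ commutes with $K$, then, being
orthogonal, it commutes with $K^\top$ and $P$, and hence with $F$. So $Rv$ is the
unique fixed point associated with $Rv_0$, and its trajectory is $RX$.
Conversely, if $(Rx^*,Ry^*,Ru^*)$ satisfies the equations of motion, then
$(RK-KR)x^*(t)=0$ on $[0,T)$. By (a) the vectors $x^*(t)$ span the plane, so
$RK=KR$. Theorem~\ref{main} is proved. \qed

\begin{remark}
The adjoint variables are spiral-like as well. The bound
$\|Av-2v_0\|_*\le3\kappa$ and one integration of
$\Psi''=-Jv_0+O(\tau^4)$ give
\[
\Psi=\frac{\tau^4v_0}{126}\bigl(1+O(\tau^2)\bigr),\qquad
\Psi'=\frac{(4+i\alpha)\tau^3v_0}{126}\bigl(1+O(\tau^2)\bigr).
\]
Together with Theorem~\ref{main}, this also proves the statement
\cite[Theorem~2]{MR19} about the full Hamiltonian system.
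\end{remark}

\end{document}
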